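# Trace-Penalized Aggregation of Subspaces on Networks: Global Optimality and a Sharp Heterogeneity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a parameter is identified only through its column space, nodes can share information by rewarding the trace similarity of their subspaces. Li et al. (2026) claim that the resulting nonconvex problem is invex. We show that it is not, and that it can nevertheless be solved globally under a simple condition. Suppose that each node scores directions by a symmetric matrix, and that every node prefers some common subspace to its orthogonal complement. Then, for every network and every nonnegative penalty, the optimum is unique, and one eigendecomposition per node and round converges to it at a dimension-free linear rate. For aggregating subspace estimates whose projections are within Frobenius distance $H$ of one another, the condition holds whenever $H<\sqrt{3/2}$. This constant is sharp on weighted networks: with polynomially bounded integer weights, approximating the optimum takes polynomial time for fixed $H<\sqrt{3/2}$ and is NP-hard at $H=\sqrt{3/2}$. For a uniform penalty we prove hardness at $H=\sqrt2$. The guarantee extends to least squares losses with nearly Kronecker Hessians, under a bound on $H$ that depends on the conditioning of the signal.

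**Keywords:** Distributed Algorithm, Global Optimality, Heterogeneity, Invexity, Unidentifiable Parameter

## 1. Introduction

Many statistical methods summarize $x\in\mathbb R^p$ by $\beta^{\top}x$, where $\beta\in\mathbb R^{p\times d}$ matters only through the projection onto its columns. If $m$ nodes have similar projections $P_1,\dots,P_m$, it is natural to couple their fits through $\operatorname{tr}(P_jP_l)$. Three settings lead to this problem.

1. In semiparametric dimension reduction, Li et al. (2026) add the trace penalty to the least squares form of a Newton–Raphson step.
2. In sliced inverse regression and principal component analysis, node $j$ maximizes $\operatorname{tr}(A_jP_j)$ for a local symmetric matrix $A_j$. The penalty interpolates between separate and pooled estimation.
3. In co-regularized spectral clustering (Kumar et al., 2011), the $A_j$ are normalized affinity matrices of several views, and the penalty is the same.

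The first difficulty is nonconvexity. The alternating eigenvector updates of Kumar et al. increase the objective, but this does not identify their limit. Agreement penalties on multiply connected manifolds can have stable states that are not optimal (Markdahl, 2021). Quadratic programs on Grassmannians include both tractable and NP-hard classes (Tang et al., 2026).

The second difficulty is that the penalty must be strong to be useful, while the nodes may differ substantially. Perturbation arguments preserve the landscape of an eigenvalue problem under a small regularizer (Liang and Zhai, 2026). Guarantees for orthogonal synchronization compare the noise with the connectivity of the network (McRae and Boumal, 2024). Uniqueness theorems for harmonic maps and Riemannian means (Jäger and Kaul, 1979; Afsari, 2011) concern geodesic energies and geodesic balls, which constrain the sum of all squared principal angles.

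The third difficulty is communication. A useful method should exchange only subspaces, in a number of rounds that does not grow with the dimension.

### 1.1 Our Contributions

Li et al. seek a distributed algorithm that reaches the global optimum of the trace-penalized problem. We identify a broad class of problems for which this is possible, and a point at which it becomes NP-hard. Our results are as follows.

1. **Global optimality.** Assume that one subspace satisfies, at every node, the hypothesis of the $\tan2\theta$ theorem of Davis and Kahan (1970). Then the optimum is unique, and eigenvector updates started from the local estimates converge to it linearly. The network and the nonnegative penalty weights are arbitrary.
2. **A sharp threshold.** For aggregating local subspace estimates, this hypothesis follows from $H<\sqrt{3/2}$, for all $m$, $p$ and $d$. On weighted networks the problem is NP-hard at $H=\sqrt{3/2}$.
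3. **The least squares objective.** The objective of Li et al. can have nonglobal local minima at arbitrarily small heterogeneity. We solve it globally when the Hessians are nearly of Kronecker form and $H$ obeys an explicit bound. For a uniform penalty, bounded conditioning and sufficiently small $H$, we reduce it to a convex program.

Several ingredients are classical. The matrix sign function preserves Lyapunov inequalities (Cohen and Lewkowicz, 1997). Contraction in a hyperbolic metric is the idea of Earle and Hamilton (1970), applied to matrix equations by Helton et al. (2007). Lipschitz functions of normal matrices are Lipschitz in Frobenius norm (Kittaneh, 1985). To our knowledge, their use to solve the coupled problem, and the threshold, are new.

Section 2 gives the formulation and the algorithm. Section 3 states the guarantees, and Section 4 concludes. All proofs are in the Appendix.

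## 2. Methodology

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\gamma_i(A)$ for the $i$th largest eigenvalue. The notation $\pm E\preceq W$ means $-W\preceq E\preceq W$. Fix $1\le d<p$. Let $\mathcal G$ be the set of orthogonal projections of rank $d$ in $\mathbb R^p$, and let $\mathcal K=\{P=P^\top:0\preceq P\preceq I\}$. For $\alpha$ of rank $d$, put $P(\alpha)=\alpha(\alpha^\top\alpha)^{-1}\alpha^\top$. If $C$ is symmetric and $\gamma_d(C)>\gamma_{d+1}(C)$, then $\Pi(C)\in\mathcal G$ projects onto its $d$ leading eigenvectors.

### 2.1 The Trace-Penalized Problem

Let $\lambda_{jl}=\lambda_{lj}\ge0$ be penalty weights, with $\lambda_{jj}=0$ and $\lambda_j=\sum_l\lambda_{jl}$. The penalty is *uniform* if all $\lambda_{jl}$ with $j\ne l$ are equal. Up to constants, the joint objective in Section 2.2 of Li et al. is the uniform case of

$$
F(\alpha)=\sum_jL_j(\alpha_j)-\sum_{j<l}\lambda_{jl}\operatorname{tr}\{P(\alpha_j)P(\alpha_l)\},\qquad
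L_j(\alpha_j)=\operatorname{vec}(\alpha_j-b_j)^\top\Sigma_j\operatorname{vec}(\alpha_j-b_j).\tag{2.1}
$$

Here $\Sigma_j\succ0$, and both $\alpha_j$ and the local least squares estimate $b_j$ have rank $d$.

To remove the unidentifiable basis, put $f_j(P)=L_j(0)-\min_{P\alpha=\alpha}L_j(\alpha)$. This leads to maximizing

$$
\Phi(P_1,\dots,P_m)=\sum_jf_j(P_j)+\sum_{j<l}\lambda_{jl}\operatorname{tr}(P_jP_l)\quad\text{over }\mathcal G^m.\tag{2.2}
$$

We study (2.2) for general $f_j$ that are twice continuously differentiable near $\mathcal K$, with symmetric gradients $A_j(P)$. A point is *stationary* if the derivative of $\Phi$ along $\mathcal G^m$ vanishes. Equivalently, each $P_j$ commutes with

$$
C_j=A_j(P_j)+\sum_l\lambda_{jl}P_l .
$$

In the second and third settings of Section 1, $f_j(P)=\operatorname{tr}(A_jP)$ is linear. It is also linear in (2.1) when $\Sigma_j=\Omega_j\otimes I_p$, with $A_j=b_j\Omega_jb_j^\top$. The simplest case is the *aggregation problem*

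$$
f_j(P)=w_j\operatorname{tr}(B_jP),\qquad w_j>0,\quad B_j=P(b_j),\tag{2.3}
$$

which arises from $\Sigma_j=w_jI$ and orthonormal $b_j$. We measure heterogeneity by

$$
H=\max_{j,l}\|B_j-B_l\|_F,
$$

the sample version of the quantity in Condition (C8) of Li et al. For $d=1$, the inequality $H<\sqrt{3/2}$ says that any two local directions make an angle below $60^\circ$.

### 2.2 A Region of Invexity

A differentiable function is invex exactly when all its stationary points are global minimizers (Ben-Israel and Mond, 1986). Proposition 2.2 of Li et al. asserts invexity after a fixed identity block is appended to each $\alpha_j$. Appending a fixed block does not change local minima, so the next result contradicts that assertion.

**Proposition 2.1.** *Let $d=1$, $p\ge2$ and $h>0$. There is an instance of (2.1) with a uniform penalty, $\Sigma_j=w_jI$ for unequal $w_j$, and $H\le h$, which has a local minimizer that is not global.*

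Invexity does survive on a large region. For $P_0\in\mathcal G$, define

$$
\mathcal D=\{P\in\mathcal G:\|P-P_0\|_2<1/\sqrt2\},
$$

and define $\overline{\mathcal D}$ by the weak inequality. Thus $P\in\mathcal D$ when all its principal angles with $P_0$ are below $\pi/4$. Under the conditions of Section 3, $\overline{\mathcal D}^m$ contains the global maximizer of $\Phi$ and no other stationary point.

### 2.3 A Distributed Algorithm

**Algorithm 1.** Choose any $P_j^{(-1)}\in\mathcal G$ and take one unpenalized step, $P_j^{(0)}=\Pi\{A_j(P_j^{(-1)})\}$. For $t\ge0$, every node computes

$$
P_j^{(t+1)}=\Pi\{A_j(P_j^{(t)})+\psi_j^{(t)}\},\qquad \psi_j^{(t)}=\sum_l\lambda_{jl}P_l^{(t)}.\tag{2.4}
$$

In each round a node sends a $p\times d$ basis. It receives either its neighbors' bases or the matrix $\psi_j^{(t)}$ from a server. There is no step size, and $P_0$ is never used. For linear $f_j$, (2.4) is a parallel version of the update of Kumar et al. (2011).

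## 3. Theoretical Guarantees

We use two conditions.

**(C1) The Separation.** There are $P_0\in\mathcal G$ and $g_1,\dots,g_m>0$ such that
$$
x^\top A_j(P)x-y^\top A_j(P)y\ge g_j
$$
for all $j$, all $P\in\mathcal K$, and all unit vectors with $P_0x=x$ and $P_0y=0$.

**(C2) The Curvature.** There are $\kappa_j\in[0,g_j)$ such that $\|A_j(P)-A_j(P')\|_2\le\kappa_j\|P-P'\|_2$ on $\mathcal K$.

For linear $f_j$, (C2) holds with $\kappa_j=0$. Condition (C1) then says that every node prefers each direction in one subspace to each direction orthogonal to it. The off-diagonal blocks $P_0A_j(I-P_0)$ are unrestricted.

### 3.1 Global Optimality and Convergence Rate of Algorithm 1

Let $s_j=\max_{P\in\mathcal K}[\gamma_1\{A_j(P)\}-\gamma_p\{A_j(P)\}]$, and put

$$
\rho=\max_j\frac{\lambda_j+\kappa_j}{\lambda_j+g_j}<1,\qquad \chi=\max_j\frac{2s_j}{g_j}.
$$

**Theorem 3.1 (Global Optimality).** *Under (C1) and (C2), the following hold for all weights $\lambda_{jl}\ge0$.*

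*(a) Problem (2.2) has a unique global maximizer $\widehat P$. For every $P\in\mathcal G^m$,*
$$
\Phi(\widehat P)-\Phi(P)\ge\frac12\sum_j(g_j-\kappa_j)\|P_j-\widehat P_j\|_F^2 .
$$

*(b) The point $\widehat P$ lies in $\mathcal D^m$ and is the only stationary point in $\overline{\mathcal D}^m$.*

*(c) Algorithm 1 is well defined, and $\max_j\|P_j^{(t)}-\widehat P_j\|_2\le\chi\rho^t$. The same bound holds if, within each round, nodes repeat their update any number of times with $\psi_j^{(t)}$ held fixed.*

Three features deserve comment. First, the penalty may exceed the local eigengaps by any factor. For $m=1$ and linear $f_1$, part (a) is the curvature inequality for eigenspaces of Vu and Lei (2013). The theorem shows that such an inequality survives arbitrary coupling.

Second, $m$, $p$ and $d$ do not appear in the rate. For linear $f_j$, the factor $\rho$ is also the standard contraction factor of the Jacobi method for the Euclidean problem with local curvatures $g_j$ and weights $\lambda_{jl}$. Repeated local updates cause no drift.

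Third, the landscape need not be benign. For small $h$, the instances of Proposition 2.1 satisfy (C1) and (C2). The proof instead folds $\mathcal G$ into $\overline{\mathcal D}$ without decreasing $\Phi$, and shows that (2.4) contracts a hyperbolic length on $\mathcal D^m$.

The same mechanism controls errors in the inputs.

**Theorem 3.2 (Stability).** *Assume (C1) and (C2). At every step, let the argument of $\Pi$ at node $j$ be perturbed by an arbitrary symmetric matrix of spectral norm at most $\epsilon_j<(g_j-\kappa_j)/2$. At every node and step, the perturbed and exact iterates differ in spectral norm by at most*
$$
\max_j\frac{\epsilon_j}{g_j-\kappa_j-2\epsilon_j}.
$$

Rounding errors therefore do not accumulate. The theorem also covers sampling error. Suppose that the $f_j$ are linear, the population matrices satisfy (C1) with gap $g$, and the sample matrices are within $\epsilon<g/2$ of them. Then Algorithm 1 solves the sample problem globally. Its solution is within $\epsilon/(g-2\epsilon)$ of the penalized population solution at every node, whatever the network.

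### 3.2 A Sharp Threshold under Heterogeneity Constraints

For the aggregation problem, (C1) holds exactly when all $B_j$ lie in one region $\mathcal D$. The next theorem determines how much pairwise heterogeneity guarantees this.

**Theorem 3.3 (Heterogeneity Threshold).** *Consider the aggregation problem (2.3).*

*(a) Suppose $H<\sqrt{3/2}$. Put $\tau=\sqrt{4-2H^2}-1>0$ and $\Lambda=\max_j\lambda_j/w_j$. For all $m,p,d$, Condition (C1) holds with $g_j=\tau w_j$. Hence the maximizer is unique, and*
$$
\max_j\|P_j^{(t)}-\widehat P_j\|_2\le\epsilon\qquad\text{once}\qquad t\ge\Big(1+\frac\Lambda\tau\Big)\log\frac2{\tau\epsilon}.
$$

*(b) Fix any $d$. On instances with $H=\sqrt{3/2}$, approximating $\max\Phi$ within additive error $1$ is NP-hard. This holds for rational $B_j$, for $p=\max(3,d+1)$, and for integer weights $w_j,\lambda_{jl}$ bounded by a polynomial in $m$.*

*(c) With a uniform penalty, $d=1$, $H\le\sqrt2$ and $p$ part of the input, the same task is NP-hard, again for rational data and polynomially bounded integer weights.*

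For fixed $H<\sqrt{3/2}$, part (a) solves the task in (b) with polynomially many eigendecompositions. By Theorem 3.2, each is needed only to inverse polynomial accuracy. Thus $\sqrt{3/2}$ is the exact boundary of polynomial-time solvability on weighted networks, unless P = NP.

The constant is also sharp for uniqueness under a uniform penalty. Take three lines at $60^\circ$ in $\mathbb R^2$, with all weights equal to one. A unique maximizer would be invariant under rotating the plane and cycling the nodes, so its value would be at most $3+3/4$. Any common line has the larger value $3/2+3$.

### 3.3 Least Squares Losses

We now return to (2.1).

**Corollary 3.1.** *Let $H<\sqrt{3/2}$ and $c=(1-H^2/2)^{1/2}$. Suppose that there are $\Omega_j\succ0$ with*
$$
(1-\epsilon_j)\,\Omega_j\otimes I_p\preceq\Sigma_j\preceq(1+\epsilon_j)\,\Omega_j\otimes I_p .
$$
*Put $M_j=b_j\Omega_jb_j^\top$, and assume that*
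$$
g_j^0:=c\,\gamma_d(M_j)-(1-c)\gamma_1(M_j)>0,\qquad \epsilon_j\le \frac{g_j^0}{16\operatorname{tr}M_j}.
$$
*Then $f_j$, extended to $\mathcal K$ by (A.5), satisfies (C1) and (C2) with $g_j=2g_j^0/3$ and $\kappa_j=g_j^0/6$. For all $\lambda_{jl}\ge0$, the function $F$ has a unique global minimizer, and Algorithm 1 converges linearly to its projections.*

For $d=1$, the condition $g_j^0>0$ is just $H<\sqrt{3/2}$. For Hessians far from Kronecker form, a more routine local argument covers small heterogeneity and a uniform penalty.

**Proposition 3.1.** *Let the penalty be uniform, and let all eigenvalues of $\Sigma_j$ and $b_j^\top b_j$ lie in $[1/\gamma,\gamma]$. Use coordinates $P_j=P\{(I_d,Z_j^\top)^\top\}$ in an orthonormal basis where $Z=0$ represents $B_1$. There are $H_0,C_0>0$, depending only on $(\gamma,d)$, such that for $H\le H_0$ the convex set*
$$
\Big\{Z:\ \|Z_j\|_F^2+\sum_l\lambda_{jl}\|Z_j-Z_l\|_F^2\le C_0H^2\ \text{ for all }j\Big\}
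$$
*contains every global maximizer of $\Phi$, and $-\Phi$ is strongly convex on it.*

Some control of the Hessians is to be expected. If all subspaces are constrained to coincide, (2.1) contains weighted rank-one approximation, which is NP-hard (Gillis and Glineur, 2011). A linear change of coordinates then makes $H$ arbitrarily small, at the cost of ill-conditioned $\Sigma_j$.

## 4. Conclusion

The trace-penalized problem is not invex. Under (C1) and (C2), however, it is invex on a region that contains both the local estimates and the global optimum, and simple eigenvector updates contract on that region. For subspace aggregation on weighted networks, this gives tractability up to the exact threshold $H=\sqrt{3/2}$.

Two questions remain open. For the uniform penalty, we have not determined the complexity when $\sqrt{3/2}\le H<\sqrt2$. For general Hessians, we have not found the sharp tradeoff between conditioning and heterogeneity.

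## Appendix. Proofs

### A.1 Two Lemmas

Let $R_0=2P_0-I$. For a symmetric matrix $C$ and an orthogonal projection $P$, define

$$
W(C)=R_0C+CR_0,\qquad V(P)=W(P-I/2)=I-2(P-P_0)^2 .
$$

In blocks adapted to $P_0$, we have $W(C)=2\operatorname{diag}(C_{11},-C_{22})$. Also $V(P)\preceq I$. The sets $\mathcal D$ and $\overline{\mathcal D}$ are given by $V(P)\succ0$ and $V(P)\succeq0$.

By (C1), for each $j$ and $P$ there is a $\mu$, lying between the extreme eigenvalues of $A_j(P)$, with $W\{A_j(P)-\mu I\}\succeq g_jI$. Adding a multiple of $I$ changes neither $\Pi$ nor its derivative. At any given point we may therefore replace $C_j$ by $\widetilde C_j=C_j-(\mu+\lambda_j/2)I$, for which

$$
W(\widetilde C_j)\succeq g_jI+S_j,\qquad S_j=\sum_l\lambda_{jl}V(P_l),\qquad\|\widetilde C_j\|_2\le s_j+\lambda_j/2.\tag{A.1}
$$

**Lemma A.1 (Contraction).** *Suppose $W(C)\succ0$. Then $C$ has $d$ positive and $p-d$ negative eigenvalues, and $P=\Pi(C)$ satisfies*
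$$
V(P)\succeq\frac{\gamma_p\{W(C)\}}{2\|C\|_2}I.\tag{A.2}
$$
*If $E$ is symmetric and $\pm E\preceq\delta W(C)$, then the derivative of $\Pi$ satisfies $\pm D\Pi(C)[E]\preceq\delta V(P)$.*

*Proof.* The matrix $C$ is positive definite on the range of $P_0$ and negative definite on its orthogonal complement. This gives the signs of the eigenvalues.

Write $W=W(C)$ and $G_t=(C-itI)^{-1}$ for real $t$. By the spectral theorem, as a principal value over $\mathbb R$,
$$
P-I/2=\frac1{2\pi}\int G_t\,dt .
$$
Since $W=R_0(C-itI)+(C+itI)R_0$, we have $G_t^*WG_t=G_t^*R_0+R_0G_t$. Integration gives

$$
V(P)=\frac1{2\pi}\int G_t^*WG_t\,dt.\tag{A.3}
$$

As $(2\pi)^{-1}\int G_t^*G_t\,dt=|C|^{-1}/2$, this proves (A.2).

The resolvent identity and dominated convergence give $D\Pi(C)[E]=-(2\pi)^{-1}\int G_tEG_t\,dt$. We have $\|W^{-1/2}EW^{-1/2}\|_2\le\delta$ and $G_t=G_{-t}^*$. Hence, for real $x$,
$$
|x^\top G_tEG_tx|\le\frac\delta2\big\{(G_{-t}x)^*W(G_{-t}x)+(G_tx)^*W(G_tx)\big\}.
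$$
Integrating and using (A.3) yields $|x^\top D\Pi(C)[E]x|\le\delta\,x^\top V(P)x$. ∎

**Lemma A.2 (Folding).** *For $P\in\mathcal G$, let $N=\{|V(P)|-V(P)\}/2\succeq0$ and $P^\sharp=P+R_0N$. Then $P^\sharp\in\overline{\mathcal D}$. For all $P,Q\in\mathcal G$, under (C1),*
$$
\operatorname{tr}(P^\sharp Q^\sharp)\ge\operatorname{tr}(PQ),\qquad f_j(P^\sharp)\ge f_j(P)+\tfrac12g_j\operatorname{tr}N .
$$

*Proof.* The matrix $U=R_0(2P-I)$ is orthogonal, with symmetric part $V(P)$. The function $\varphi(z)=|\operatorname{Re}z|+i\operatorname{Im}z$ maps the unit circle into itself. So $\varphi(U)=U+2N$ is real and orthogonal.

Since $V(P)$ is block diagonal, $N$ commutes with $R_0$. Therefore $2P^\sharp-I=R_0\varphi(U)$ is symmetric and orthogonal, and $P^\sharp$ is an orthogonal projection. Moreover $V(P^\sharp)=V(P)+2N\succeq0$, so $\|P^\sharp-P_0\|_2\le1/\sqrt2<1$. Hence $P^\sharp$ has rank $d$ and lies in $\overline{\mathcal D}$.

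Let $U'=R_0(2Q-I)$. Take orthonormal eigenbases $(z_a,x_a)$ of $U$ and $(z_b',x_b')$ of $U'$. Since $\varphi$ is $1$-Lipschitz,
$$
\|\varphi(U)-\varphi(U')\|_F^2=\sum_{a,b}|\varphi(z_a)-\varphi(z_b')|^2|x_a^*x_b'|^2\le\|U-U'\|_F^2 .
$$
Thus $\|P^\sharp-Q^\sharp\|_F\le\|P-Q\|_F$. This is the first inequality, because $\|P-Q\|_F^2=2d-2\operatorname{tr}(PQ)$.

Finally, let $A$ be the gradient of $f_j$ at a point of the segment from $P$ to $P^\sharp$, with its shift $\mu$. As $\operatorname{tr}(P^\sharp-P)=0$,
$$
\operatorname{tr}\{A(P^\sharp-P)\}=\tfrac12\operatorname{tr}\{W(A-\mu I)N\}\ge\tfrac12g_j\operatorname{tr}N .
$$
Integrate along the segment. ∎

### A.2 Proof of Theorem 3.1

*Step 1: maximizers lie in $\overline{\mathcal D}^m$.* A global maximizer exists by compactness. If some $P_j\notin\overline{\mathcal D}$, its matrix $N$ is nonzero. Folding all nodes would then strictly increase $\Phi$, by Lemma A.2.

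*Step 2: stationary points in $\overline{\mathcal D}^m$ are fixed points.* Let $P^*\in\overline{\mathcal D}^m$ be stationary. By (A.1), $W(\widetilde C_j)\succ0$. The matrices $\widetilde C_j$ and $P_j^*-I/2$ commute. Let $x$ be a common eigenvector, with eigenvalues $\zeta$ and $r=\pm1/2$. Then
$$
2\zeta\,x^\top R_0x=x^\top W(\widetilde C_j)x>0,\qquad2r\,x^\top R_0x=x^\top V(P_j^*)x\ge0 .
$$
So $\zeta$ and $r$ have the same sign, and $P_j^*=\Pi(C_j)$.

Let $v=\min_l\gamma_p\{V(P_l^*)\}$, attained at node $j$. By (A.1) and (A.2), $v\ge(g_j+\lambda_jv)/(2s_j+\lambda_j)$. Hence $v\ge1/\chi$. Similarly, (A.2) gives $V(P_j^{(0)})\succeq I/\chi$.

*Step 3: contraction.* Say that a continuously differentiable path $P(s)$, $0\le s\le1$, in $\mathcal D^m$ has *speed at most* $\delta$ if
$$
\pm\dot P_j(s)\preceq\delta V\{P_j(s)\}\quad\text{for all }j\text{ and }s .
$$
This implies $\|\dot P_j\|_2\le\delta$. By (A.1) and Lemma A.1, the update (2.4) is defined on $\mathcal D^m$ and maps this set into itself. Along a path of speed at most $\delta$,
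$$
\pm\dot C_j\preceq\delta(\kappa_jI+S_j)\preceq\rho\delta(g_jI+S_j)\preceq\rho\delta\,W(\widetilde C_j).
$$
The middle inequality uses $0\preceq S_j\preceq\lambda_jI$ and the monotonicity of $x\mapsto(\kappa_j+x)/(g_j+x)$. By Lemma A.1, the image path has speed at most $\rho\delta$.

Now take $P_j(s)=\Pi\{(1-s)P_j^{(0)}+sP_j^*-I/2\}$. The argument of $\Pi$ has $W\succeq I/\chi$, and its derivative has spectral norm at most one. So this path joins $P^{(0)}$ to $P^*$ with speed at most $\chi$. Its $t$th image joins $P^{(t)}$ to $P^*$, whence
$$
\max_j\|P_j^{(t)}-P_j^*\|_2\le\chi\rho^t .
$$

This holds for every stationary $P^*\in\overline{\mathcal D}^m$, so there is only one. Together with Step 1, it proves uniqueness, (b), and the bound in (c). A repeated local update also has inputs of speed at most $\delta$, and hence output of speed at most $\rho\delta$. This proves the rest of (c).

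*Step 4: quadratic growth.* Fix $0\le\theta_j<g_j-\kappa_j$ and replace $f_j(P)$ by $f_j(P)-\theta_j\operatorname{tr}(\widehat P_jP)$. Conditions (C1) and (C2) still hold, with gaps $g_j-\theta_j$. The point $\widehat P\in\mathcal D^m$ is still stationary, so by (b) it maximizes the new objective. That is,
$$
\Phi(\widehat P)-\Phi(P)\ge\sum_j\theta_j\{d-\operatorname{tr}(\widehat P_jP_j)\}=\frac12\sum_j\theta_j\|P_j-\widehat P_j\|_F^2 .
$$
Let $\theta_j\uparrow g_j-\kappa_j$. ∎

### A.3 Proof of Theorem 3.2

Let $\delta$ be the stated bound. Fix the realized perturbations and multiply them all by $s\in[0,1]$. Each iterate becomes a path from the exact iterate to the perturbed one. Along these paths, the bound on $W$ in (A.1) holds with $g_j-2\epsilon_j$ in place of $g_j$.

If the current path has speed at most $\delta$, then
$$
\pm\dot C_j\preceq(\epsilon_j+\delta\kappa_j)I+\delta S_j\preceq\delta\{(g_j-2\epsilon_j)I+S_j\}.
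$$
By Lemma A.1, the next path has speed at most $\delta$. The same inequality with $S_j=0$ covers the unpenalized first step. Induction and integration over $s$ finish the proof. ∎

### A.4 Proof of Theorem 3.3(a)

**Lemma A.3.** *If $H<\sqrt{3/2}$ and $c=(1-H^2/2)^{1/2}$, there is $P_0\in\mathcal G$ with $\|B_j-P_0\|_2^2\le1-c$ for all $j$.*

*Proof.* Let $\omega_j\in\bigwedge^d\mathbb R^p$ be the wedge product of an orthonormal basis of the range of $B_j$. If $\theta_1,\dots,\theta_d$ are the principal angles between $B_j$ and $B_l$, then
$$
\langle\omega_j,\omega_l\rangle^2=\prod_a\cos^2\theta_a\ge1-\sum_a\sin^2\theta_a\ge c^2>\tfrac14 .
$$
Choose signs so that $\langle\omega_1,\omega_j\rangle>1/2$ for all $j$. Any two $\omega_j$ then make an angle below $2\pi/3$. Their inner product exceeds $-1/2$ and has absolute value at least $c$, so it is at least $c$.

Let $z$ be the point of least norm in the convex hull of the $\omega_j$. Then $\langle z,\omega_j\rangle\ge\|z\|^2\ge c$. So $\omega=z/\|z\|$ satisfies $\langle\omega,\omega_j\rangle^2\ge c$ for all $j$.

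The vector $\omega$ need not represent a subspace. To extract one, define a symmetric matrix $Q$ by
$$
x^\top Qx=\|x\|^2/2-\|x\wedge\omega\|^2 .
$$
For a unit vector $x$, the space $\bigwedge^d\mathbb R^p$ is the orthogonal sum of $x\wedge\bigwedge^{d-1}x^\perp$ and $\bigwedge^dx^\perp$. The norm of the second component of $\omega$ is $\|x\wedge\omega\|$. In particular $\|Q\|_2\le1/2$.

If $B_jx=x$, then $\omega_j$ lies in the first summand, so $x^\top Qx\ge c-1/2$. If $B_jx=0$, then $\omega_j$ lies in the second, so $x^\top Qx\le1/2-c$. Apply (A.2) to $Q$, with $B_j$ in the role of the center. It gives
$$
I-2\{\Pi(Q)-B_j\}^2\succeq(2c-1)I .
$$
Take $P_0=\Pi(Q)$. ∎

For unit vectors with $P_0x=x$ and $P_0y=0$, the lemma gives $x^\top B_jx\ge c$ and $y^\top B_jy\le1-c$. Hence (C1) holds with $g_j=(2c-1)w_j=\tau w_j$. Theorem 3.1 applies with $\chi=2/\tau$ and $\rho=1-\tau/(\Lambda+\tau)$. ∎

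### A.5 Proof of Theorem 3.3(b)

We use the following NP-hard problem (Dahlhaus et al., 1994). Given a graph on $\nu$ vertices with three terminals, label its vertices by $\{1,2,3\}$, giving terminal $k$ the label $k$. Find the least possible number $\mathrm{OPT}$ of edges whose ends have different labels.

First let $d=1$ and $p\ge3$. Put $b_k=(e_k-e_{k+1})/\sqrt2$, with indices modulo $3$. The projections $B_k=b_kb_k^\top$ are rational. Also $b_1+b_2+b_3=0$ and $\operatorname{tr}(B_kB_{k'})=1/4$ for $k\ne k'$, so $H=\sqrt{3/2}$.

Let $K=16\nu^5$ and build the following network.

- Each vertex is a node, and each edge has penalty weight $8\nu$.
- Terminal $k$ has datum $B_k$ and weight $K$.
- Every other vertex has datum $B_1$ and weight $1$. It is joined, with penalty weight $K$, to three new nodes that have data $B_1,B_2,B_3$ and weights $K$.

Write $P_i=u_iu_i^\top$. For a terminal, let $\vartheta_i$ be the angle from $u_i$ to its own line. For another vertex, let it be the angle to the nearest of the three lines.

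For unit vectors, $\gamma_1(uu^\top+bb^\top)=1+|u^\top b|$. Maximizing over the three nodes attached to a nonterminal $i$ therefore gives
$$
K\sum_k(1+|u_i^\top b_k|)=K(3+2\cos\vartheta_i)\le5K-K\sin^2\vartheta_i .
$$
The equality holds because the three inner products sum to zero. A terminal contributes $K-K\sin^2\vartheta_i$.

Move each $u_i$ to the line that defines $\vartheta_i$. These contributions rise by at least $K\sum_i\sin^2\vartheta_i$. The edge terms fall by at most $8\nu^2\sum_i\sin\vartheta_i$. The net loss is at most $16\nu^5/K=1$.

After this move, an edge contributes $8\nu$ if its labels agree and $2\nu$ otherwise. The fits of weight one always contribute between $0$ and $\nu$. So, if the graph has $n_e$ edges,
$$
0\le\max\Phi-\{5K(\nu-3)+3K+8\nu n_e-6\nu\,\mathrm{OPT}\}\le\nu+1 .
$$
An approximation within $1$ determines $\mathrm{OPT}$.

For $d\ge2$, take $p=d+1$ and replace every projection $P$, data included, by $I-P$. This preserves $H$ and changes $\Phi$ by a known constant. ∎

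### A.6 Proofs of Theorem 3.3(c) and Proposition 2.1

Both proofs use one construction, with $d=1$ and all $\lambda_{jl}=1$ for $j\ne l$. Given unit vectors $b_1,\dots,b_\nu$ with $\nu\ge2$, take $\nu$ *strong* nodes with these data and weight $K$. Add $K\ge4\nu$ *weak* nodes with datum $b_1$ and weight $1/K$.

Let $\bar P$ be the average projection of the weak nodes, with leading eigenvalue $1-\delta$ and leading unit eigenvector $u$. Put
$$
q(u)=\sum_{j\le\nu}|u^\top b_j|,\qquad\Psi=K^{-1}\Big\{\Phi-\binom K2\Big\}-\nu .
$$
We have $\|\bar P\|_F^2\le1-\delta$ and $\bar P\preceq uu^\top+\delta I$. Pairs of weak nodes therefore contribute at most $\binom K2-K^2\delta/2$ to $\Phi$. The fit of strong node $j$, together with its links to the weak nodes, contributes at most $K(1+|u^\top b_j|+\delta)$. All other terms total between $0$ and $\nu^2$. Hence

$$
\Psi\le q(u)-K\delta/4+\nu^2/K.\tag{A.4}
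$$

Conversely, $\Psi\ge q(u)$ is attainable for every unit $u$. Place the weak nodes at $u$ and strong node $j$ at a leading eigenvector of $uu^\top+b_jb_j^\top$.

*Hardness.* Maximizing $q$ is $\ell_1$ principal component analysis, whose connection with maximum cut is known (McCoy and Tropp, 2011). Take a cubic graph on $\nu$ vertices and orient its edges. Let $b_j$ be the signed incidence vector of vertex $j$, divided by $\sqrt3$. If $k^*$ is the size of a maximum cut, then
$$
\max_uq(u)=\max_{\sigma\in\{\pm1\}^\nu}\Big\|\sum_j\sigma_jb_j\Big\|=\sqrt{4k^*/3}.
$$
Since $k^*\le3\nu/2$, the possible values are at least $1/(3\sqrt\nu)$ apart. With $K=24\nu^3$, an approximation of $\max\Phi$ within $1$ determines $k^*$. Computing $k^*$ is NP-hard on cubic graphs (Yannakakis, 1978). Multiplying all weights by $K$ makes them integers. This proves Theorem 3.3(c).

*A nonglobal local minimizer.* Take $\nu=2$ and $b_{1,2}=e_1\cos a\pm e_2\sin a$. Choose $0<a<\pi/4$ so that $H=\sqrt2\sin2a\le h$. Maximize $\Phi$ over the compact set
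$$
\{\delta\le1/4,\ (u^\top b_1)(u^\top b_2)\le0\}.
$$
On this set $q(u)=2\sin a\,|u^\top e_2|$, and the maximizer has $\Psi\ge2\sin a$. By (A.4), it has $\delta\le16/K^2$, and $|u^\top e_2|\to1$ as $K\to\infty$. For large $K$ it is thus an interior point, and so a local maximizer of $\Phi$. It is not global, since $\Psi\le2\sin a+4/K<2\cos a=q(e_1)$.

No node is orthogonal to its datum at this point. Each weak direction $u_i$ has $1-(u_i^\top u)^2\le K\delta\to0$, so $|u_i^\top b_1|\to\sin a$. If strong node $j$ were orthogonal to $b_j$, then (A.4) would improve by $|u^\top b_j|\to\sin a$, contradicting $\Psi\ge2\sin a$.

Let $\alpha_j\ne0$ be the projection of the datum of node $j$ onto its line. In general $F(\alpha)\ge\sum_jL_j(0)-\Phi\{P(\alpha_1),\dots,P(\alpha_m)\}$, and equality holds at this $\alpha$. So $\alpha$ is a local minimizer of $F$. The configuration built from $u=e_1$ gives a smaller value of $F$. ∎

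### A.7 Proof of Corollary 3.1

Drop the index $j$. Multiplying $\alpha$ and $b$ on the right by $\Omega^{1/2}$ reduces the problem to $\Sigma=I-\mathcal E$ with $\|\mathcal E\|_2\le\epsilon$, and $M=bb^\top$.

For $P\in\mathcal K$, put $\mathcal P=I_d\otimes P$ and define $v=v(P)\in\mathbb R^{p\times d}$ and $f$ by

$$
\operatorname{vec}v=(I-\mathcal E\mathcal P)^{-1}\Sigma\operatorname{vec}b,\qquad f(P)=(\Sigma\operatorname{vec}b)^\top\mathcal P\operatorname{vec}v.\tag{A.5}
$$

For $P\in\mathcal G$, the normal equations show that $\alpha=Pv$ minimizes $L$ subject to $P\alpha=\alpha$. So (A.5) agrees with Section 2.1. Differentiation gives
$$
A(P)=vv^\top,\qquad\operatorname{vec}\dot v=(I-\mathcal E\mathcal P)^{-1}\mathcal E\dot{\mathcal P}\operatorname{vec}v .
$$
Also $\operatorname{vec}(v-b)=-(I-\mathcal E\mathcal P)^{-1}\mathcal E(I-\mathcal P)\operatorname{vec}b$.

Let $\eta=\epsilon/(1-\epsilon)$. Since $g^0\le\operatorname{tr}M=\|b\|_F^2$, we have $\eta\le g^0/(15\|b\|_F^2)\le1/15$. Therefore
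$$
\|A(P)-M\|_2\le(2\eta+\eta^2)\|b\|_F^2\le\frac{g^0}6,\qquad\|\dot A\|_2\le2\eta(1+\eta)^2\|b\|_F^2\|\dot P\|_2\le\frac{g^0}6\|\dot P\|_2 .
$$
Because $\gamma_d(M)B\preceq M\preceq\gamma_1(M)B$, Lemma A.3 shows that $M$ satisfies (C1) with gap $g^0$. This proves (C1) and (C2) with the stated constants.

It remains to check that $\widehat\alpha=\widehat Pv(\widehat P)$ has rank $d$. By Lemma A.1, $v=v(\widehat P)$ has rank $d$ and $P(v)=\Pi(vv^\top)\in\mathcal D$. A nonzero $x$ in the range of $v$ has $x^\top R_0x=x^\top V\{P(v)\}x>0$. If $\widehat Px=0$, then $x^\top R_0x=-x^\top V(\widehat P)x<0$, a contradiction. So $P(\widehat\alpha)=\widehat P$. Uniqueness of $\widehat P$ and strict convexity of $L$ show that these $\widehat\alpha_j$ form the unique minimizer of $F$. ∎

### A.8 Proof of Proposition 3.1

Here $c_1,C>0$ depend only on $(\gamma,d)$, and $\|\cdot\|$ is the Frobenius norm. The function $\ell_j(P)=L_j(0)-f_j(P)$ is within constant factors of $\|(I-P)b_j\|^2$, and hence of $\|P-B_j\|^2$. With $D_j=\frac12\sum_l\lambda_{jl}\|P_j-P_l\|^2$, the function $-\Phi$ equals $\sum_j\{\ell_j(P_j)+D_j/2\}$ up to a constant.

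Take a global maximizer. Comparison with $P_1=\dots=P_m=B_1$ shows that some node $k$ has $\ell_k(P_k)+D_k\le CH^2$. Replacing $P_j$ by $P_k$ cannot increase $\Phi$. As the penalty is uniform, this gives
$$
\ell_j(P_j)+D_j\le\ell_j(P_k)+D_k\le CH^2\quad\text{for every }j .
$$
Near $Z=0$ the chart $Z\mapsto P$ is bi-Lipschitz and has three bounded derivatives, with constants free of $p$. So the maximizer lies in the stated set, for a suitable $C_0$ and small $H_0$.

Formula (A.5), applied to $\Sigma_j/\gamma$, has $\|\mathcal E\|_2\le1-\gamma^{-2}$ and bounds the first three derivatives of $\ell_j$. By quadratic growth, the Hessian of $\ell_j$ in the chart is at least $2c_1I$ at $B_j$. It is therefore at least $c_1I$ on the stated set when $H_0$ is small.

Along a direction $(X_j,X_l)$, the second derivative of $\|P_j-P_l\|^2$ is
$$
2\|\dot P_j-\dot P_l\|^2+2\langle P_j-P_l,\ddot P_j-\ddot P_l\rangle\ge c_1\|X_j-X_l\|^2-C\|Z_j-Z_l\|^2(\|X_j\|^2+\|X_l\|^2),
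$$
by the derivative bounds and Young's inequality. Summing with weights $\lambda_{jl}/2$, the second derivative of $-\Phi$ is at least $(c_1-CC_0H^2)\sum_j\|X_j\|^2$. This is strong convexity for small $H_0$. ∎

## References

Afsari, B. (2011). Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.* 139.

Ben-Israel, A. and Mond, B. (1986). What is invexity? *J. Austral. Math. Soc. Ser. B* 28.

Cohen, N. and Lewkowicz, I. (1997). Convex invertible cones and the Lyapunov equation. *Linear Algebra Appl.* 250.

Dahlhaus, E., Johnson, D. S., Papadimitriou, C. H., Seymour, P. D. and Yannakakis, M. (1994). The complexity of multiterminal cuts. *SIAM J. Comput.* 23.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7.

Earle, C. J. and Hamilton, R. S. (1970). A fixed point theorem for holomorphic mappings. *Proc. Sympos. Pure Math.* 16.

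Gillis, N. and Glineur, F. (2011). Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.* 32.

Helton, J. W., Rashidi Far, R. and Speicher, R. (2007). Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *Int. Math. Res. Not.*

Jäger, W. and Kaul, H. (1979). Uniqueness and stability of harmonic maps and their Jacobi fields. *Manuscripta Math.* 28.

Kittaneh, F. (1985). On Lipschitz functions of normal operators. *Proc. Amer. Math. Soc.* 94.

Kumar, A., Rai, P. and Daumé III, H. (2011). Co-regularized multi-view spectral clustering. *Advances in Neural Information Processing Systems* 24.

Li, E., Hu, Z., Wei, T., Sun, Y. and Zhu, L. (2026). Distributed prediction under heterogeneity with unidentifiable parameter. arXiv:2607.00376.

Liang, Z. and Zhai, Z. (2026). Regularized optimization on Grassmann manifold: theory, algorithm and applications. arXiv:2607.21039.

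Markdahl, J. (2021). Synchronization on Riemannian manifolds: multiply connected implies multistable. *IEEE Trans. Automat. Control* 66.

McCoy, M. and Tropp, J. A. (2011). Two proposals for robust PCA using semidefinite programming. *Electron. J. Stat.* 5.

McRae, A. D. and Boumal, N. (2024). Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM J. Optim.* 34.

Tang, T., Khoo, Y., Lai, Z. and Lim, L.-H. (2026). Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time. arXiv:2611.37748.

Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.* 41.

Yannakakis, M. (1978). Node- and edge-deletion NP-complete problems. *Proc. 10th ACM Symposium on Theory of Computing.*
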